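# The Memory Needed for Online Rank Aggregation against Adaptive Adversaries

Claude

*Autonomous unpublished manuscript*

## Abstract

In online rank aggregation, a learner predicts permutations of $n$ items for $T$ trials and is charged the Kendall tau distance to each true permutation. We determine, up to constant factors, how many bits a randomized learner must carry between trials when the adversary sees its past predictions and computation within a trial is unrestricted. With $B\le n^2$ bits, the minimax expected regret is $\Theta\big(n^2\sqrt T+n^3T/(B+n)\big)$. For $0<\varepsilon\le1$, staying asymptotically within a factor $1+\varepsilon$ of the best fixed permutation takes $\Theta\big(n\log n+n^2\log(1+\frac1{\varepsilon n})\big)$ bits. The lower bounds are unconditional. The matching algorithm is not a polynomial time algorithm. We also show that adaptivity is essential. For small fixed $\varepsilon$ and large $n$, a long-run regret of $\varepsilon n^2$ per trial takes $\Theta(1/\varepsilon)$ bits per item against adaptive adversaries, while $\mathrm{polylog}(1/\varepsilon)$ bits per item suffice against oblivious ones.

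**Keywords:** online learning, rank aggregation, permutation, memory, lower bound

## 1. Introduction

Rank aggregation asks for one ranking that is close to many given rankings. Yasutake, Hatano, Takimoto and Takeda (2012) studied a sequential form of this problem. Write $S_n$ for the set of permutations of $n$ items and $d$ for the Kendall tau distance. Trial $t=1,\dots,T$ has three steps:

1. The learner chooses $\hat\sigma_t\in S_n$.
2. The adversary reveals $\sigma_t\in S_n$, chosen without seeing $\hat\sigma_t$.
3. The learner pays $d(\sigma_t,\hat\sigma_t)$.

Let $L=\sum_t d(\sigma_t,\hat\sigma_t)$ and $L^*=\min_{\sigma}\sum_t d(\sigma_t,\sigma)$. The *regret* is $L-L^*$.

Yasutake et al. consider guarantees of the form $aL^*+O(n^2\sqrt T)$. They prove that regret $\Omega(n^2\sqrt T)$ is unavoidable, and that the factor $a=1$ is impossible in polynomial time unless $\mathrm{NP}\subseteq\mathrm{BPP}$. Their algorithm PermRank has $a=3/2$. They also obtain $a=1+\varepsilon$ from the results of Kakade et al. (2007) and Kenyon-Mathieu and Schudy (2007).

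PermRank stores a number for every pair of items, although each input and each prediction takes only $O(n\log n)$ bits. We ask how far this storage can be reduced, and what a reduction costs in the factor and in the regret.

First, we prove a lower bound. Against any randomized learner that carries $B$ bits between trials, an adversary that sees only the past predictions can force

$$\mathbf E[L-L^*]\ \ge\ c\,\frac{n^3T}{B+n}\,2^{-36B/n^2}-n^2,$$

where $c>0$ is an absolute constant. For $B\le n^2$, this is stronger than the bound $\Omega(n^2\sqrt T)$ whenever $B+n=o(n\sqrt T)$.

Second, we derive hardness results that need no complexity assumption. For example, once $T\ge n^2$ and $T$ is large, regret $O(n^2\sqrt T)$ requires $\Omega(n^2)$ bits.

Third, we give an algorithm, SketchRank, whose memory matches these requirements up to constant factors. It optimizes over all permutations in each trial, so it does not run in polynomial time.

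Finally, we show that the lower bound fails for general randomized learners if the sequence is fixed in advance. It does hold on fixed sequences for learners that, like PermRank, update their state deterministically. Table 1 collects the results.

**Table 1.** Bits carried between trials by randomized learners with unrestricted computation. In the last two rows, $\varepsilon$ is sufficiently small and $n$ is large in terms of $\varepsilon$.

| bound on the expected loss | adversary | bits |
|---|---|---|
| $(1+\varepsilon)\mathbf E L^*+o(T)$, for $0<\varepsilon\le1$ | adaptive | $\Theta\big(n\log n+n^2\log(1+\frac1{\varepsilon n})\big)$ |
| $\mathbf E L^*+Kn^2\sqrt T$, for fixed $K\ge9$ and $T\ge T_0(K)$ | adaptive | $\Theta\big(n^2\log(1+\sqrt T/n)\big)$ |
| $\mathbf E L^*+\varepsilon n^2T+o(T)$ | adaptive | $\Theta(n/\varepsilon)$ |
| $L^*+\varepsilon n^2T+o(T)$ | oblivious | at most $n\,\mathrm{polylog}(1/\varepsilon)$ |

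The closest earlier work concerns memory for prediction with expert advice (Srinivas et al., 2022; Peng and Zhang, 2023; Woodruff et al., 2023). In particular, Peng and Rubinstein (2023) show that, for $q$ experts and an adaptive adversary, about $\sqrt q$ bits are necessary and sufficient for sublinear regret. They propose structured sets of experts as a further direction. Their lower bound uses unrestricted loss vectors, so it does not apply to Kendall tau losses, and their upper bound here is about $\sqrt{n!}$ bits. We take from them the idea of dividing time into windows and attacking the learner's recent predictions. Our adversary must do this using only permutations, and our analysis uses an entropy estimate where theirs uses a direct product theorem.

For rank aggregation itself, Chakrabarti et al. (2020) compute a $(1+\varepsilon)$-approximate ranking at the end of a stream, using space $O(\varepsilon^{-2}n\log^2n)$ and exponential time. That guarantee does not concern predictions made during the stream. Wang et al. (2015) study lossy compression of a single permutation. We know of no earlier trade-off between memory and loss for online rank aggregation.

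## 2. Preliminaries

Let $n\ge2$, $[n]=\{1,\dots,n\}$ and $N=n(n-1)/2$. Logarithms have base 2, and $\|\cdot\|$ is the Euclidean norm. Hidden constants are absolute unless stated otherwise.

We read $\sigma(i)$ as the position of item $i$. The distance $d(\sigma,\tau)$ counts the pairs that $\sigma$ and $\tau$ order differently. It is a metric, and Diaconis and Graham (1977) proved

$$\sum_i|\sigma(i)-\tau(i)|\le2d(\sigma,\tau).\tag{1}$$

We use signed comparison vectors $\phi(\sigma)\in\{-1,1\}^N$, where $\phi(\sigma)_{ij}=\operatorname{sign}(\sigma(j)-\sigma(i))$ for $i<j$. Thus $\|\phi(\sigma)-\phi(\tau)\|^2=4d(\sigma,\tau)$, and reversing a permutation negates its vector. We write $y_t=\phi(\sigma_t)$ and $\hat y_t=\phi(\hat\sigma_t)$.

Let $P$ be the convex hull of $\phi(S_n)$, and let $\Pi$ be the Euclidean projection onto $P$. For $z\in P$, put

$$\ell(z,\sigma)=\tfrac12\big(N-\langle z,\phi(\sigma)\rangle\big)=\tfrac12\|z-\phi(\sigma)\|_1 .$$

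If $\tau$ is a random permutation with $\mathbf E\phi(\tau)=z$, then $\ell(z,\sigma)=\mathbf E\,d(\tau,\sigma)$. Consequently,

$$d(\sigma,\pi)\le\ell(z,\sigma)+\ell(z,\pi),\qquad L^*\le\sum_t\ell(z,\sigma_t).\tag{2}$$

Taking $z=0$ gives $L^*\le NT/2$.

A *$B$-bit learner* has a state $M_t\in\{0,1\}^B$, with $M_1$ fixed. At trial $t$ it draws fresh private randomness $\omega_t$ and sets

$$\hat\sigma_t=F_t(M_t,\omega_t),\qquad M_{t+1}=F'_t(M_t,\omega_t,\sigma_t).$$

The maps $F_t,F_t'$ are arbitrary and may depend on $n$ and $T$. The learner has *deterministic updates* if no $F'_t$ depends on $\omega_t$.

An *adaptive* adversary chooses $\sigma_t$ from $\hat\sigma_1,\dots,\hat\sigma_{t-1}$ and its own randomness. It never sees the state. An *oblivious* adversary fixes the whole sequence in advance. A guarantee with an $o(T)$ term refers to one learner for each horizon, with $n$ and $B$ fixed, and the term must be uniform over adversaries.

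Finally, define

$$\Lambda(x)=n^2\log(1+x/n).$$

This function is increasing and concave, so $\Lambda(\theta x)\ge\theta\Lambda(x)$ for $0\le\theta\le1$. Also, $n\min\{x,n\}\le\Lambda(x)\le2nx$.

## 3. Lower bound

**Theorem 1** *There is an absolute constant $c\in(0,1]$ such that, for all $n\ge2$, $T\ge1$ and $B\ge0$, some adaptive adversary forces every $B$-bit learner to have*

$$\mathbf E[L-L^*]\ge c\,\frac{n^3T}{B+n}\,2^{-36B/n^2}-n^2.$$

*For each $B$-bit learner with deterministic updates, the same bound holds on some fixed sequence.*

The adversary hides a random point $p\in P$. It plays so that the learner can avoid regret only if the average of its predictions in each window is close to $p$. The learner's state, together with what the window reveals, contains too little information for this.

We first find a large cube of possible points $p$. Let $m=\lfloor n/2\rfloor$, $k\in[m]$ and $r=\lfloor m/k\rfloor$. Then $m\ge n/3$, $N\le3m^2$ and $rk\ge m/2$. Fix disjoint sets $G_1,\dots,G_k\subseteq\{m+1,\dots,n\}$, each of size $r$. The following lemma is a rectangular variant of a result of Alon (2002), which realizes every tournament by rankings with margins of order $1/\sqrt n$.

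**Lemma 1** *There are a number $\gamma\ge1/\sqrt{12k}$ and a set $\Sigma\subseteq S_n$ with $|\Sigma|\le2^{4m}$ that have the following property. For every $X\in[-1,1]^{m\times k}$, there is a distribution $\mu_X$ on $\Sigma$ whose mean comparison vector $p$ satisfies*

$$p_{ii'}=\gamma X_{ij}\qquad(i\in[m],\ j\in[k],\ i'\in G_j).$$

**Proof** Independently draw uniform signs $s_1,\dots,s_k$ and signs $X'_{ij}$ with means $X_{ij}$. Let $\alpha_i$ be the sign of $\sum_jX'_{ij}s_j$, with ties decided by a fair coin. Put

$$A^\pm=\{i\in[m]:\alpha_i=\pm1\},\qquad G^\pm=\bigcup_{j:\,s_j=\pm1}G_j .$$

Choose one of the four cyclic rotations of $(A^+,G^+,A^-,G^-)$ uniformly. List each set in increasing order, and append the remaining items in increasing order. This defines $\mu_X$. The permutation is determined by $\alpha$, $s$ and the rotation, so there are at most $2^{m+k+2}\le2^{4m}$ possibilities.

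Each of the four sets precedes its cyclic successor in three of the rotations. Hence, given $\alpha$ and $s$, the coordinate $ii'$ with $i'\in G_j$ has mean $\alpha_is_j/2$. Given $X'$, the signs $X'_{ij}s_j$, $j\in[k]$, are independent and uniform. By symmetry,

$$\mathbf E[\alpha_iX'_{ij}s_j\mid X']=\frac{\mathbf E|Y|}{k},\qquad Y=s_1+\dots+s_k .$$

The claim therefore holds with $\gamma=\mathbf E|Y|/(2k)$. Hölder's inequality gives $\mathbf E|Y|\ge(\mathbf EY^2)^{3/2}/(\mathbf EY^4)^{1/2}\ge\sqrt{k/3}$. ∎

**Proof of Theorem 1** Set

$$k=\min\big\{m,\max\{1,\lceil B/m\rceil\}\big\},\qquad \beta=\frac B{mk},\qquad W=\lceil40000\,k\,4^\beta\rceil .$$

*The adversary.* Draw $X$ uniformly from $[-1,1]^{m\times k}$, once for the whole game, and let $p$ be as in Lemma 1. Divide the trials into $\lfloor T/W\rfloor$ windows of length $W$. In any leftover trials, play uniformly random permutations.

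Number the trials of a window $t=1,\dots,W$, and put $\lambda_t=k(t-1)/W^2\le1/2$. At trial $t$, make one of three moves:

1. With probability $\lambda_t$, play a fresh sample from $\mu_X$.
2. With probability $\lambda_t$, play the reverse of a uniformly chosen earlier prediction from this window.
3. Otherwise, play a uniformly random permutation.

*The regret in one window.* Let $v_t=p-\hat y_t$. By (2), $2(L-L^*)$ is at least the sum of $\langle y_t,v_t\rangle$ over all trials. Leftover trials contribute zero in expectation.

Within a window, condition on $X$, the past, and the current prediction. The conditional mean of $y_t$ is $\frac{k}{W^2}\sum_{t'<t}v_{t'}$. Write $\bar y=\frac1W\sum_{t=1}^W\hat y_t$. Since $\|v_t\|^2\le4N$,

$$\begin{aligned}
\mathbf E\sum_{t=1}^W\langle y_t,v_t\rangle
&=\frac{k}{2W^2}\,\mathbf E\Big[\Big\|\sum_tv_t\Big\|^2-\sum_t\|v_t\|^2\Big]\\
&\ge\frac k2\Big(\mathbf E\|p-\bar y\|^2-\frac{4N}W\Big).
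\end{aligned}\tag{3}$$

*The information in one window.* Let $M$ be the learner's state at the start of the window. Let $Z$ list the permutations played by move 1 in the window. Let $U$ consist of the window's move types, the indices used by move 2, the permutations used by move 3, and the learner's fresh randomness in the window.

The variable $U$ is independent of $X$, and $(M,Z,U)$ determines all predictions in the window. The expected number of moves of type 1 is $\sum_t\lambda_t\le k/2$, and each plays a permutation in $\Sigma$. Therefore

$$I(X;\bar y)\le I(X;M,Z\mid U)\le H(M)+H(Z\mid U)\le B+2mk.\tag{4}$$

This holds no matter what the learner saw in earlier windows.

*From information to distance.* Define

$$\hat X_{ij}=\frac1{\gamma r}\sum_{i'\in G_j}\bar y_{ii'},\qquad D=\frac{\mathbf E\|X-\hat X\|^2}{mk}.$$

The differential entropy of $X$ is $h(X)=mk$. A Gaussian has the largest entropy for a given second moment (Cover and Thomas, 2006), so (4) gives

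$$-B-mk\le h(X\mid\bar y)\le h(X-\hat X)\le\frac{mk}2\log(2\pi eD).$$

Thus $D\ge4^{-\beta}/(8\pi e)\ge4^{-\beta}/69$. Convexity within each $G_j$ gives $\|p-\bar y\|^2\ge r\gamma^2\|X-\hat X\|^2$. It follows that

$$\mathbf E\|p-\bar y\|^2\ge rmk\,\gamma^2D\ge\frac{m^2}{2}\cdot\frac1{12k}\cdot\frac{4^{-\beta}}{69}\ge\frac{N}{5000\,k\,4^\beta}\ge\frac{8N}W .$$

Substituting this in (3) and summing over the windows yields

$$\mathbf E[L-L^*]\ge\Big\lfloor\frac TW\Big\rfloor\frac{kN}W\ge\frac{kNT}{W^2}-N .$$

Our parameters satisfy $W\le40001\,k4^\beta$, $k\le B/m+1\le3(B+n)/n$ and $\beta\le1+9B/n^2$. Together with $N\ge n^2/4$, these prove the first statement.

Now suppose that the updates are deterministic. Then $M_t$ is a function of $\sigma_1,\dots,\sigma_{t-1}$, while $\omega_t$ is independent of $(\sigma_1,\dots,\sigma_t)$. The expected regret against our adversary is therefore an average of the learner's expected regrets on fixed sequences. Some sequence attains at least this average. ∎

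## 4. Hardness

We now turn Theorem 1 into lower bounds on memory.

**Lemma 2** *Let $\theta>0$. If a $B$-bit learner for horizon $T$ has expected regret at most $\theta n^2T$ against every adaptive adversary, then*

$$38(B+n)\ge\Lambda\Big(\frac c{\theta+1/T}\Big).$$

**Proof** Put $x=c/(\theta+1/T)$ and $v=(B+n)/n^2$. Theorem 1 gives $x/n\le v2^{36v}$. Hence $1+x/n\le(1+v)2^{36v}\le2^{38v}$. ∎

**Corollary 2** *Let $0<\varepsilon\le1$. If $B$-bit learners guarantee $\mathbf EL\le(1+\varepsilon)\mathbf EL^*+o(T)$ against adaptive adversaries, then $B=\Omega(n\log n+\Lambda(1/\varepsilon))$.*

**Proof** First let the adversary draw one uniform permutation and repeat it in every trial. Then $L^*=0$. For fixed $\omega_t$, the learner has at most $2^B$ possible predictions, so it errs at each trial with probability at least $1-2^B/n!$. The guarantee thus forces $B\ge\log n!\ge\frac n2\log n$. In particular, $B+n\le3B$.

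Next, since $L^*\le n^2T$, the expected regret is at most $(\varepsilon+o(1))n^2T$ against every adaptive adversary. Letting $T\to\infty$ in Lemma 2 gives $114B\ge\Lambda(c/\varepsilon)\ge c\Lambda(1/\varepsilon)$. ∎

**Corollary 3** *For every $K>0$ there is $T_0(K)$ such that the following holds for all $n\ge2$ and $T\ge T_0(K)$. A $B$-bit learner with expected regret at most $Kn^2\sqrt T$ against every adaptive adversary has*

$$B\ge\frac{c}{76(K+1)}\,\Lambda(\sqrt T).$$

**Proof** Let $x=c\sqrt T/(K+1)$. Lemma 2 gives $38(B+n)\ge\Lambda(x)$. By Bernoulli's inequality, $\Lambda(x)\ge n\log(1+x)$, which is at least $76n$ for $T\ge T_0(K)$. Thus $B\ge\Lambda(x)/76$, and concavity of $\Lambda$ finishes the proof. ∎

## 5. Our algorithm

SketchRank runs the projected gradient method of Zinkevich (2003) on $P$ without storing its iterate. It stores a compressed copy of an earlier iterate and short sketches of the permutations seen since then. At each trial it recomputes the iterate from these data.

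To match Section 4, each sketch must take only $O(n)$ bits. To obtain a multiplicative guarantee, its error must also be small when the learner's loss is small. We achieve both by encoding relative to an *anchor* permutation.

### 5.1. Derivation of the update

The first lemma refines a coarse ranking at random and reweights the result, in the spirit of unbiased multilevel estimators (Rhee and Glynn, 2015).

**Lemma 3** *Given $\sigma,\pi\in S_n$, one can draw a string of $O(n)$ bits that, together with $\pi$, determines a vector $g\in\mathbb Z^N$ with $\mathbf Eg=\phi(\sigma)$. For every outcome,*

$$\|g-\phi(\sigma)\|^2\le3d(\sigma,\pi)\qquad\text{and}\qquad\|g\|_\infty\le n .$$

**Proof** Write $d=d(\sigma,\pi)$. Let $r=4^h$ be the largest power of 4 that is at most $\max\{1,d/n\}$. Then $r\le n$ and $d<4rn$.

Cover the positions $[n]$ by $\lceil n/r\rceil$ consecutive intervals of length $r$, starting at 1. These are the *cells* of depth 0. Each cell of depth $j<h$ splits into four equal intervals, called its children. Cells of depth $h$ are single positions.

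Declare all cells of depth 0 *open*. For each open cell of depth less than $h$, open two of its four children uniformly at random. A cell of depth $j$ is then open with probability $2^{-j}$. For every outcome, the open cells of depth $j$ have total length at most $2n2^{-j}$.

The string records $h$ and the following data.

- For each item $i$, it records $\lceil\sigma(i)/r\rceil-\lceil\pi(i)/r\rceil$ in signed unary. By (1), the absolute values sum to at most $2d/r+n\le9n$.
- For each open cell of depth less than $h$, it records which children are open. For each item $i$ with $\sigma(i)$ in that cell, it also records which child contains $\sigma(i)$.

The open cells have total length at most $4n$, so the string has $O(n)$ bits. Given $\pi$, it can be read from depth 0 downward.

Consider a pair $i<i'$. If their positions lie in different cells of depth 0, put $g_{ii'}=\phi(\sigma)_{ii'}$. Otherwise, let $j<h$ be the depth of the smallest cell containing both positions. Put $g_{ii'}=2^j\phi(\sigma)_{ii'}$ if this cell is open, and $g_{ii'}=0$ if it is not. The decoder finds this value by following the two items until they separate or enter a common cell that is not open. The vector $g$ is unbiased, and its entries have absolute value at most $2^h\le n$.

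If $h=0$, there is no error. Otherwise $nr\le d$. At most $nr/2$ pairs receive the value 0, and each has squared error 1. At most $nr8^{-j}$ pairs lie together in an open cell of depth $j$, and those that separate there have squared error at most $4^j$. The total is at most

$$nr/2+\sum_{j\ge0}nr2^{-j}\le3d.\qquad∎$$

We call $g$ a *sketch of $\sigma$ relative to $\pi$*. To compress a point of $P$, we combine sketches with Maurey's sampling argument (Pisier, 1981) and with unbiased quantization as in Alistarh et al. (2017).

**Lemma 4** *Let $k\ge1$ be an integer and $b=\min\{k,n\}$. Given $z\in P$ and $\pi\in S_n$, one can draw a string of $O(\Lambda(k))$ bits that, together with $\pi$, determines $\tilde z\in\mathbb R^N$ with*

$$\mathbf E\tilde z=z,\qquad\mathbf E\|\tilde z-z\|^2\le\frac{16b}{k^2}\,\ell(z,\pi).$$

**Proof** Let $a=\ell(z,\pi)$. Draw independent, identically distributed permutations $\tau_1,\dots,\tau_b$ with $\mathbf E\phi(\tau_i)=z$. Record independent sketches $g^{(1)},\dots,g^{(b)}$ of them relative to $\pi$. This takes $O(nb)=O(\Lambda(k))$ bits. Since a sketch is unbiased,

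$$\mathbf E\|g^{(1)}-\phi(\pi)\|^2=\mathbf E\|g^{(1)}-\phi(\tau_1)\|^2+\mathbf E\|\phi(\tau_1)-\phi(\pi)\|^2\le7a.\tag{5}$$

Let $\bar g$ be the average of the sketches and $\rho=z-\bar g$. Then $\mathbf E\rho=0$ and $\mathbf E\|\rho\|^2\le7a/b$. If $k\le n$, then $b=k$ and $\tilde z=\bar g$ suffices.

Suppose that $k>n$, so $b=n$. The vector $g^{(1)}-\phi(\pi)$ is integral, so its 1-norm is at most its squared Euclidean norm. By (5) and the triangle inequality, $\mathbf E\|\rho\|_1\le7a+2a=9a$.

Let $\delta$ be the least positive multiple of $k^{-2}$ that is at least $(n/k)^2\|\rho\|_1/N$. Round each coordinate of $\rho$ without bias to an adjacent multiple of $\delta$. Call the result $\tilde\rho$, and put $\tilde z=\bar g+\tilde\rho$. Then $\mathbf E\tilde z=z$. Rounding a number $x$ in this way has variance at most $\delta|x|$. Using $\|\rho\|_1^2\le N\|\rho\|^2$, we obtain

$$\mathbf E\|\tilde z-z\|^2\le\mathbf E\big[\delta\|\rho\|_1\big]\le\frac{n^2}{k^2}\mathbf E\|\rho\|^2+\frac{\mathbf E\|\rho\|_1}{k^2}\le\frac{16na}{k^2}.$$

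It remains to record $\tilde\rho$. Since $\|\rho\|_\infty\le n+1$, the integer $k^2\delta$ is at most $n^2(n+1)+1$ and takes $O(\log n)$ bits. The integer vector $\tilde\rho/\delta$ has 1-norm at most $N(1+k^2/n^2)$. Encode each of its entries $x$ by a self-delimiting code of length $O(\log(2+|x|))$. By concavity, the total length is $O(N\log(3+k^2/n^2))=O(\Lambda(k))$. ∎

The length bounds in both lemmas hold for every outcome, so we pad the strings to fixed lengths.

> **Algorithm 1** SketchRank, with an integer parameter $k\ge1$ and an anchor rule
>
> 1. Let $b=\min\{k,n\}$ and $z_1=0$. The memory is empty.
> 2. For $t=1,\dots,T$:
>    - (a) Predict a random $\hat\sigma_t$ whose mean comparison vector is $z_t$.
>    - (b) Under the *fixed rule*, let $\pi_t$ be the identity. Under the *moving rule*, let $\pi_t$ be the lexicographically first minimizer of $\ell(z_t,\cdot)$.
>    - (c) Receive $\sigma_t$ and draw a sketch $g_t$ of it relative to $\pi_t$.
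>    - (d) If $b\nmid t$, let $\tilde z_t=z_t$. If $b\mid t$, independently draw $\tilde z_t$ by applying Lemma 4 to $(z_t,\pi_t)$. In this case, erase the memory and write the string for $\tilde z_t$, together with $\pi_t$ under the moving rule.
>    - (e) Append the string for $g_t$ to the memory, and define $z_{t+1}=\Pi(\tilde z_t+g_t/k)$.

The memory determines the current iterate. If it was last erased at trial $s$, it gives $\pi_s$, $\tilde z_s$ and $g_s$, and hence $z_{s+1}$. That point determines $\pi_{s+1}$, which allows $g_{s+1}$ to be decoded, and so on. Before the first erasure, the same computation starts from $z_1=0$.

At most $b$ sketches from step (e) are stored at once. The algorithm therefore uses $O(\Lambda(k))$ bits under the fixed rule and $O(n\log n+\Lambda(k))$ bits under the moving rule.

### 5.2. Our analysis

We measure each gradient by its distance from the comparator, which will give a bound in terms of $L^*$. Centering gradients at a fixed vector is familiar from variation bounds (Hazan and Kale, 2010).

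**Lemma 5** *Let $z,u\in P$, $g\in\mathbb R^N$ and $z'=\Pi(z+g/k)$. Define $\Phi_u(z)=\frac k2\|z-u\|^2-\langle u,z\rangle$. Then*

$$\langle g,u-z\rangle\le\Phi_u(z)-\Phi_u(z')+\frac{\|g-u\|^2}{2k},\tag{6}$$

$$\langle u,z-z'\rangle\le\frac{\|g-u\|^2}{4k}.\tag{7}$$

**Proof** Put $\Delta=z'-z$. For every $w\in P$, the optimality condition for the projection gives

$$\langle g,w-z'\rangle\le k\langle\Delta,w-z'\rangle=\frac k2\big(\|w-z\|^2-\|w-z'\|^2-\|\Delta\|^2\big).$$

Take $w=u$ and add $\langle g,\Delta\rangle$ to both sides. This yields

$$\langle g,u-z\rangle\le\Phi_u(z)-\Phi_u(z')+\langle g-u,\Delta\rangle-\frac k2\|\Delta\|^2 .$$

The last two terms sum to at most $\|g-u\|^2/(2k)$, which proves (6).

Taking $w=z$ gives $\langle g,\Delta\rangle\ge k\|\Delta\|^2$. Hence $-\langle u,\Delta\rangle\le\langle g-u,\Delta\rangle-k\|\Delta\|^2\le\|g-u\|^2/(4k)$, which is (7). ∎

**Theorem 4** *Against every adaptive adversary, SketchRank has the following guarantees.*

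*(i) With the fixed rule and $k\ge1$, it uses $O(\Lambda(k))$ bits, and*

$$\mathbf E[L-L^*]\le kN+\frac{16NT}k .$$

*(ii) With the moving rule and $k\ge130$, it uses $O(n\log n+\Lambda(k))$ bits, and*

$$\mathbf EL\le\Big(1+\frac{134}k\Big)\mathbf EL^*+2kN .$$

**Proof** The memory bounds were shown above. Put $\ell_t=\ell(z_t,\sigma_t)$ and $a_t=\ell(z_t,\pi_t)$. The adversary does not see the current prediction, so $\mathbf EL=\mathbf E\sum_t\ell_t$. We can write the update as

$$z_{t+1}=\Pi\big(z_t+(y_t+\xi_t)/k\big),\qquad\xi_t=(g_t-y_t)+k(\tilde z_t-z_t).$$

Condition on everything before the sketch is drawn at trial $t$. The two parts of $\xi_t$ are then independent and have mean zero. By Lemmas 3 and 4,

$$V:=\mathbf E\sum_t\|\xi_t\|^2\le\mathbf E\Big[3\sum_td(\sigma_t,\pi_t)+16\sum_{t:\,b\mid t}b\,a_t\Big].\tag{8}$$

Let $u$ be the comparison vector of a best permutation in hindsight. It may depend on the whole game, but (6) holds for every outcome. Sum (6) with $g=y_t+\xi_t$, using

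$$\Phi_u(0)-\Phi_u(z_{T+1})\le\tfrac32kN,\qquad\|y_t+\xi_t-u\|^2\le2\|y_t-u\|^2+2\|\xi_t\|^2 .$$

Since $\sum_t\|y_t-u\|^2=4L^*$, we obtain

$$2\Big(\sum_t\ell_t-L^*\Big)\le\frac32kN+\frac{4L^*}k+\frac1k\sum_t\|\xi_t\|^2+\sum_t\langle\xi_t,z_t\rangle+\sqrt N\,\Big\|\sum_t\xi_t\Big\|.$$

The $\xi_t$ are martingale differences. Thus $\mathbf E\langle\xi_t,z_t\rangle=0$, and the last term has expectation at most $\sqrt{NV}\le kN/2+V/(2k)$. Therefore

$$\mathbf EL\le\Big(1+\frac2k\Big)\mathbf EL^*+kN+\frac{3V}{4k}.\tag{9}$$

For (i), inequality (8) gives $V\le19NT$. Substituting this and $L^*\le NT/2$ in (9) proves the claim.

For (ii), we bound $V$ by the learner's own loss. The moving rule gives $a_t\le\ell_t$, so $d(\sigma_t,\pi_t)\le2\ell_t$ by (2). Lemma 3 then gives

$$\|g_t-\phi(\pi_t)\|^2\le2\|g_t-y_t\|^2+2\|y_t-\phi(\pi_t)\|^2\le14\,d(\sigma_t,\pi_t)\le28\,\ell_t .$$

If $b\nmid t$, then (7) with $u=\phi(\pi_t)$ and $g=g_t$ shows that

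$$a_{t+1}\le\ell(z_{t+1},\pi_t)\le a_t+\frac{28\,\ell_t}{8k}\le a_t+\frac{4\ell_t}k.\tag{10}$$

Now let $b\mid t$ and $I=\{t-b+1,\dots,t\}$. For $s\in I$, none of $s,\dots,t-1$ is divisible by $b$. Iterating (10) from $s$ gives

$$a_t\le\ell_s+\frac4k\sum_{s'\in I}\ell_{s'} .$$

Summing over $s\in I$ and using $b\le k$, we get $b\,a_t\le5\sum_{s\in I}\ell_s$. These intervals $I$ are disjoint, so (8) gives $V\le(6+80)\mathbf EL$. By (9),

$$\Big(1-\frac{65}k\Big)\mathbf EL\le\Big(1+\frac2k\Big)\mathbf EL^*+kN .$$

For $k\ge130$, this implies (ii). ∎

**Corollary 5** *Against adaptive adversaries, with unrestricted computation within each trial, the following hold.*

*(a) For $0\le B\le n^2$ and $T\ge1$, the minimax expected regret of $B$-bit learners is*

$$\Theta\Big(n^2\sqrt T+\frac{n^3T}{B+n}\Big).$$

*(b) For $0<\varepsilon\le1$, the least memory that guarantees $\mathbf EL\le(1+\varepsilon)\mathbf EL^*+o(T)$ is $\Theta(n\log n+\Lambda(1/\varepsilon))$. Memory of this order suffices for the additive term $O(n^2\min\{1/\varepsilon,\sqrt T\})$.*

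*(c) For fixed $K\ge9$ and $T\ge T_0(K)$, the least memory that guarantees expected regret at most $Kn^2\sqrt T$ is $\Theta(\Lambda(\sqrt T))$, with constants depending only on $K$.*

**Proof** (a) The proof of Theorem 1 of Yasutake et al. (2012) plays the identity or its reverse, according to a fair coin, at each trial. It gives every learner expected regret at least $\frac N2\mathbf E|s_1+\dots+s_T|$, where the $s_t$ are independent uniform signs. As in Lemma 1, this is at least $\frac N2\sqrt{T/3}$. Combining this bound with our Theorem 1 absorbs the term $-n^2$ and proves the lower bound.

For the upper bound, the fixed rule uses at most $Cnk$ bits, for an absolute constant $C\ge1$. If $B\ge Cn$, apply Theorem 4(i) with $k=\min\{\lceil\sqrt T\rceil,\lfloor B/(Cn)\rfloor\}$. Otherwise, the trivial regret bound $NT$ suffices.

(b) The lower bound is Corollary 2. Let $k_0=\lceil134/\varepsilon\rceil$. If $T\ge k_0^2$, use Theorem 4(ii) with $k=k_0$. Otherwise, use it with $k=\max\{130,\lceil\sqrt T\rceil\}\le k_0$. Since $L^*\le NT/2$, this gives expected regret $O(n^2\sqrt T)$.

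(c) The lower bound is Corollary 3. Theorem 4(i) with $k=\lceil\sqrt T\rceil$ gives expected regret at most $18N\sqrt T\le9n^2\sqrt T$. ∎

## 6. Oblivious adversaries

Fix a small $\varepsilon$ and let $n$ be large. By Corollary 5(a), a long-run regret of $\varepsilon n^2$ per trial against adaptive adversaries takes $\Theta(n/\varepsilon)$ bits. We show that much less suffices on fixed sequences, so adaptivity cannot be removed from Theorem 1.

**Theorem 6** *For every $0<\varepsilon\le1/2$ there is a constant $C_\varepsilon$ such that, for every $n$, some learner with $n\,\mathrm{polylog}(1/\varepsilon)+C_\varepsilon\log n$ bits has expected regret at most $\varepsilon n^2T+C_\varepsilon n^2$ on every fixed sequence.*

We use two known results.

- **Experts with little memory** (Peng and Rubinstein, 2023, Theorem 1.1). For sufficiently large $q,H$ and $\mathrm{polylog}(qH)\le S\le q$, there is an algorithm for $q$ experts and $H$ trials that uses space $S$. Against an oblivious adversary, its regret is at most $\sqrt{qH/S}\,\mathrm{polylog}(qH)$ with probability at least $1-(qH)^{-\omega(1)}$. We need only losses in $\{0,1\}$ and $H=q^4$. For large $q$, the algorithm then uses $\mathrm{polylog}(q)$ bits and has expected regret at most $H/q$.
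- **Exp3** (Auer et al., 2002). For $G$ arms, $Q$ rounds and any fixed table of losses in $[0,1]$, Exp3 observes only the losses of its chosen arms and has expected regret at most $3\sqrt{QG\ln G}$.

The first guarantee extends in expectation to fixed losses in $[0,1]$: round each loss independently and without bias to $\{0,1\}$. The proof below adapts the sampling and hybrid argument of Goldreich et al. (1998) to online prediction.

**Proof** Let $q$ be the larger of $\lceil6/\varepsilon\rceil$ and a sufficiently large absolute constant. Put $H=q^4$ and $s=q^3$. The learner assigns labels $x\in[q]^n$ and predicts the items in order of their labels, breaking ties by index. Its loss is at most

$$f_t(x)=\big|\{(i,j):\sigma_t(i)<\sigma_t(j),\ x_i\ge x_j\}\big|=\sum_{i<j}f_{t,ij}(x_i,x_j),$$

where $f_{t,ij}\in\{0,1\}$ is the contribution of the pair $\{i,j\}$.

Fix the sequence and a best permutation $\sigma^*$ for it. The labels $x_i^*=\lceil q\sigma^*(i)/n\rceil$ tie at most $n^2/q$ pairs. Hence

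$$f_t(x^*)\le d(\sigma_t,\sigma^*)+n^2/q.\tag{11}$$

*One phase.* At the start of the game, the learner draws and stores independent uniform items $J_1,\dots,J_s$. A *guess* is a vector $w\in[q]^s$. The correct guess is $w^*=(x^*_{J_1},\dots,x^*_{J_s})$.

A phase lasts $H$ trials and uses a single guess $w$. For each item $i$, the learner starts a fresh, independent copy of the experts algorithm, with the labels as experts. This copy chooses $x_{t,i}$ and then receives the losses

$$c_{t,i}(a)=\frac1{2n}\sum_{j<i}f_{t,ji}(x_{t,j},a)+\frac1{2s}\sum_{r:\,J_r>i}f_{t,iJ_r}(a,w_r)\ \in[0,1].$$

Fix the sample, the guess, and the randomness of the copies $j<i$. The losses of copy $i$ are then a fixed sequence, so its expected regret in the phase is at most $H/q$.

Suppose that the phase uses $w^*$. Define $c^*_{t,i}(a)$ by replacing the second term above with $\frac1{2n}\sum_{j>i}f_{t,ij}(a,x_j^*)$. Over the choice of the sample, each difference $c_{t,i}(a)-c^*_{t,i}(a)$ has mean zero and variance at most $1/(4s)$. Thus

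$$\mathbf E\max_{a\in[q]}|c_{t,i}(a)-c^*_{t,i}(a)|\le\sqrt{\frac q{4s}}=\frac1{2q}.$$

Change $x^*$ into $x_t$ one coordinate at a time, in the order $1,\dots,n$. This gives the identity

$$f_t(x_t)-f_t(x^*)=2n\sum_i\big(c^*_{t,i}(x_{t,i})-c^*_{t,i}(x^*_i)\big).$$

Its sum over the phase has expectation at most $2n^2(H/q+H/q)$. By (11), a phase run with $w^*$ therefore loses at most $5n^2H/q$ more than $\sigma^*$ in expectation.

*Choosing the guess.* Run Exp3 with the $G=q^s$ guesses as arms. Each phase is one round, and its loss is the learner's Kendall tau loss in that phase divided by $n^2H$. Restart Exp3 every $Q=\lceil9q^2G\ln G\rceil$ phases.

For the analysis, draw in advance the randomness that each guess would use in each phase. Given this randomness and the sample, the table of losses is fixed. In a complete run of $Q$ phases, the expected regret of Exp3 against $w^*$ is thus at most $Q/q$. This adds $n^2/q$ per trial. An incomplete final run costs at most $QHn^2$. The total expected regret is at most $6n^2T/q+QHn^2$, as required.

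The $n$ copies use $n\,\mathrm{polylog}(q)$ bits. The sample and the history of the current run of Exp3 use $O(s\log n+Q\log(Gn^2H))$ bits, which is at most $C_\varepsilon\log n$ for a suitable $C_\varepsilon$. ∎

## 7. Conclusions and Future Work

Against adaptive adversaries and with unrestricted computation, we have determined up to constant factors the memory needed for the factor $1+\varepsilon$ and for optimal regret. A constant factor such as $3/2$ needs only $\Theta(n\log n)$ bits. Quadratic storage, as in PermRank, becomes necessary at the factor $1+1/n$, and for optimal regret at large horizons $T\ge n^2$.

Two questions remain open.

1. For fixed $\varepsilon$, can the memory bound of Corollary 5(b) be attained in polynomial time per trial? For optimal regret, the hardness theorem of Yasutake et al. (2012) excludes polynomial time unless $\mathrm{NP}\subseteq\mathrm{BPP}$.
2. How much memory does regret $O(n^2\sqrt T)$ require against oblivious adversaries? Theorem 6 does not settle this, because its constant $C_\varepsilon$ is exponential in a power of $1/\varepsilon$.
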